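# The Existence of Import-by-Query Algorithms Is Decidable for $\mathcal{ALCIQ}$

Claude

*Autonomous unpublished manuscript*

## Abstract

In the import-by-query framework of Cuenca Grau and Motik, a visible ontology $\mathcal K_v$ reuses a signature $\Gamma$ from a hidden TBox that can be accessed only through an oracle. Some visible ontologies admit a reasoning algorithm in this setting and others do not, and the published necessary and sufficient conditions leave a wide gap. We close this gap when both ontologies are expressed in $\mathcal{ALCIQ}$. We characterize the pairs $\langle\Gamma,\mathcal K_v\rangle$ for which one algorithm works with every hidden TBox, and we prove that this property is decidable for all three oracle types of the framework. No restriction is placed on how $\mathcal K_v$ uses $\Gamma$. The problem is 2ExpTime-hard, and it becomes undecidable if the hidden TBox may contain nominals.

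## 1. Introduction

The owner of an ontology may want others to use its vocabulary without seeing its axioms. The *import-by-query* framework (Cuenca Grau, Motik, & Kazakov, 2009; Cuenca Grau & Motik, 2012) supports this by publishing only a signature $\Gamma$ and an oracle that answers queries over $\Gamma$. The developer of a visible ontology $\mathcal K_v$ must use the oracle to determine whether $\mathcal K_v$ and the hidden TBox are jointly satisfiable. The developer's first question is whether this can be done at all.

Cuenca Grau and Motik (2012) gave partial answers. Deductive modularity is necessary but not sufficient. HT-safety together with acyclicity is sufficient, but HT-safety is itself undecidable. Two small knowledge bases show how delicate the remaining cases are. For $\Gamma=\{B,R\}$, let
$$\mathcal K_1=\{A(a),\ A\sqsubseteq\exists R.A\},\qquad \mathcal K_2=\mathcal K_1\cup\{B(a)\}.$$
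Both are HT-safe and neither is acyclic. No algorithm exists for $\mathcal K_2$ (Cuenca Grau & Motik, 2012, proof of Theorem 9). For $\mathcal K_1$, one can query $R$-paths and $R$-cycles of growing length until a path is rejected or a cycle is accepted. This terminates because a long path in a model of an $\mathcal{ALCIQ}$ TBox can be folded into a cycle.

An exact criterion must therefore cover algorithms whose running time depends on the hidden TBox. It must also cover cyclic queries, which test an infinite periodic structure in one step. We give such a criterion. For visible and hidden ontologies in $\mathcal{ALCIQ}$, our results are as follows.

1. An algorithm based on ABox oracles exists if and only if there is neither a *silent conflict*, which no query can reveal, nor an *obstruction*, which can postpone a conflict beyond any finite set of queries.
2. Both conditions are decidable. If an algorithm exists, one can be constructed.
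3. A variant of the criterion settles the problem for concept satisfiability oracles.
4. The problem is 2ExpTime-hard. If nominals are added to the hidden TBoxes, it is undecidable.

The logic $\mathcal{ALCIQ}$ has inverse roles and counting and lacks the finite model property. It does not have role inclusions, which the algorithms of Cuenca Grau and Motik support and our criterion does not cover.

## 2. Preliminaries

In this section, we fix the setting and collect the tools used later.

### 2.1 Description Logics and Oracles

$\mathcal{ALCIQ}$ concepts are built from atomic concepts using Boolean connectives and restrictions $\geq n\,R.C$, where $R$ is an atomic or an inverse role. A TBox is a finite set of concept inclusions. A knowledge base may also contain assertions $C(a)$, $R(a,b)$, $\neg R(a,b)$, $a\approx b$, and $a\not\approx b$.

Fix a finite signature $\Gamma$ of *public* symbols and a knowledge base $\mathcal K_v$. Inverses of public roles are public, and all other symbols are *private*. A *hidden TBox* $\mathcal T$ shares only public symbols with $\mathcal K_v$. It is *compatible* if $\mathcal K_v\cup\mathcal T$ is satisfiable.

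A *concept oracle* decides the satisfiability of $\Gamma$-concepts w.r.t. $\mathcal T$. An *ABox oracle* does the same for connected $\Gamma$-ABoxes. Queries are expressed in $\mathcal{ALCIQ}$. ABox entailment oracles are equivalent to ABox oracles (Cuenca Grau & Motik, 2012, Theorem 1), so we do not treat them separately.

By introducing private names for subconcepts, we may assume that each TBox axiom is a Boolean inclusion over atomic concepts or has the form $A\equiv{\geq} n\,R.B$, and that concept assertions are atomic. A *type* is a set of atomic concepts from $\Gamma$ and the ontology that satisfies the Boolean inclusions. The *public part* of an ontology consists of its Boolean inclusions and its TBox axioms with public roles. The *private part* is obtained by deleting the TBox axioms with public roles.

We use the standard fusion argument (Baader, Lutz, Sturm, & Wolter, 2002). Suppose that a model of the public part and a model of the private part realize the same types. Take $\kappa$ disjoint copies of each, for a large infinite $\kappa$, and identify the domains along a type-preserving bijection. Taking the public roles from the first model and the private roles from the second gives a model of the whole TBox. We call this *gluing*.

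### 2.2 Graphs

A *graph* is an interpretation of $\Gamma$. An *arc* of a graph $I$ is a triple $e=(d,R,d')$ with $R$ public and $\langle d,d'\rangle\in R^I$; it *leaves* $d$ and *ends* in $d'$. Its reverse is $\bar e=(d',R^-,d)$, and $\{e,\bar e\}$ is an *edge*. Loops and parallel edges count as cycles. An *embedding* is an injective map that preserves arcs.

The *label* of $e$ consists of $R$ and the public atomic concepts true at $d'$. The *children* of $e$ are the arcs other than $\bar e$ that leave $d'$. Unfolding the child relation from $e$ gives a tree $t_e$ of labeled arcs, with $e$ as its *top arc*.

Let $G$ be a finite connected subgraph of $I$, not necessarily induced. Its *side arcs* are the arcs that leave a vertex of $G$ and do not belong to $G$. The graph $I[G]$ consists of $G$ with a fresh copy of $t_e$ attached for each side arc $e$. We write $I[d]$ when $G$ is the vertex $d$ without edges. A graph consisting of $G$ and attached trees is a *forest over $G$*. The arcs of its trees are directed away from $G$.

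A *cover* of $I$ is a graph with a map to $I$ that preserves the truth values of atomic concepts and sends the arcs leaving each vertex bijectively, preserving roles, to those leaving its image. For example, $I[G]$ covers $I$. Covers preserve all $\Gamma$-concepts, and assignments of types can be pulled back to them.

### 2.3 Regular Trees and Rich Graphs

A labeled tree or forest is *regular* if it is finitely branching and has finitely many subtrees up to isomorphism. We use the following consequence of the automata characterization of monadic second-order logic (MSO) on trees of arbitrary branching (Rabin, 1969; Walukiewicz, 2002).

**Fact 1.** *Satisfiability of MSO sentences over unordered trees with finitely many labels is decidable, and each satisfiable sentence has a regular model.*

This also applies to forests over a fixed $G$, by placing the vertices of $G$ below a new root.

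A *tree formula* is a property of arcs built from labels using Boolean connectives and "at least $k$ children satisfy $\varphi$." We write $e\sim e'$ if $e$ and $e'$ satisfy the same tree formulas. The *census* of a set of arcs records, for each tree formula $\varphi$ and each finite $k$, whether at least $k$ of the arcs satisfy $\varphi$.

A graph is *rich* if it is an ultraproduct, over a nonprincipal ultrafilter on $\mathbb N$, of graphs of size at most $2^{\aleph_0}$. Such structures are $\aleph_1$-saturated, and every infinite set defined in them by countably many formulas has size exactly $2^{\aleph_0}$ (see Chang & Keisler, 1990).

A *probe* is a finite connected graph with a $\Gamma$-concept at each vertex in place of atomic concepts. An embedding of a probe must make these concepts true. We identify a concept with a probe that has one vertex and no edges.

**Lemma 1.**

1. *Two sets of arcs in rich graphs that are definable with parameters and have the same census admit a bijection that relates only $\sim$-equivalent arcs. In particular, $e\sim e'$ implies $t_e\cong t_{e'}$ in rich graphs.*
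2. *Let $G$ be a finite connected subgraph of $H$, and let every probe on $G$ that is true in $H$ embed into a rich graph $I$. Then $G$ has a copy in $I$ such that corresponding vertices have the same atomic concepts and the same census of side arcs. If $H$ is rich as well, then $H[G]\cong I[G]$.*

*Proof.* (1) By saturation, such a set contains at least $k$ arcs satisfying a complete set of tree formulas iff it does so for each finite subset. Each $\sim$-class thus has the same finite size in both sets, or size $2^{\aleph_0}$ in both. If $e\sim e'$, their sets of children have the same census, so an isomorphism can be built level by level.

(2) By saturation, $G$ has a copy in $I$ whose vertices satisfy the same concepts as in $H$. We claim that, for each role $R$, the statement "$(d,R,d')$ satisfies $\varphi$" is a Boolean combination of concept assertions about $d$ and $d'$. If this holds for $\varphi$, then "at least $k$ arcs leaving $d$ satisfy $\varphi$" is expressible by a concept. The children of $e$ are counted by counting all arcs leaving its end and discounting $\bar e$, so the claim follows by induction. Side arcs are counted in the same way, by discounting the finitely many arcs of $G$. The last statement follows from (1). □

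## 3. The Importability Problem

We now define our problem and restate it in terms of graphs.

**Definition 1.** *The pair $\langle\Gamma,\mathcal K_v\rangle$ is* importable *for an oracle type if there is an oracle Turing machine that, given the oracle of any hidden TBox $\mathcal T$, has only finite runs and has an accepting run iff $\mathcal T$ is compatible.*

This is Definition 4 of Cuenca Grau and Motik (2012) for the class of all inputs with the given $\Gamma$ and $\mathcal K_v$. Our main result is proved in Section 5.

**Theorem 1.** *For visible and hidden ontologies in $\mathcal{ALCIQ}$, importability is decidable for concept satisfiability, ABox satisfiability, and ABox entailment oracles.*

### 3.1 What the Oracle Reveals

A *$\mathcal T$-graph* is a union of connected components of the $\Gamma$-reduct of a model of $\mathcal T$. The TBox $\mathcal T$ *accepts* a probe if the probe embeds into a $\mathcal T$-graph, and *rejects* it otherwise. A TBox is *flat* if all its roles are public.

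**Lemma 2.**

1. *Each hidden TBox $\mathcal T$ has the same graphs as a flat TBox $\mathcal T^\flat$. These graphs are closed under covers and disjoint unions.*
2. *Finitely many hidden TBoxes have a* sum*: a flat TBox whose connected graphs are exactly those of the given TBoxes.*
3. *Each probe can be posed as an ABox query. The answer to each ABox query is determined by the answers to a finite set of probes that does not depend on $\mathcal T$.*
4. *If $H$ is rich and $\mathcal T$ accepts all probes on $G$ that are true in $H$, then $H[G]$ is a $\mathcal T$-graph.*

*Proof.* (1) Let $\mathcal T^\flat$ be the public part of $\mathcal T$ with an axiom that excludes all types unsatisfiable w.r.t. $\mathcal T$. Every $\mathcal T$-graph expands to a model of $\mathcal T^\flat$. Conversely, let $I\models\mathcal T^\flat$, let $J\models\mathcal T$ realize all satisfiable types, and glue $I\uplus J$ with $J$. The closure properties are immediate for flat TBoxes.

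(2) Relativize the flat TBoxes to fresh concepts that partition the domain and are propagated along all arcs.

(3) A probe is an ABox with pairwise distinct individuals. Conversely, consider the identifications of individuals that respect the equalities, inequalities, and negated role assertions of an ABox. The ABox is satisfiable w.r.t. $\mathcal T$ iff, for one of them, all components formed by the positive role assertions are accepted probes. For "if," take the disjoint union of the graphs $I[G]$ for these components; it has no unasserted edges between individuals.

(4) Take a countable model of $\mathcal T^\flat$ into which all accepted probes embed, and apply Lemma 1(2) to an ultrapower of it. □

### 3.2 What the Visible Ontology Requires

Consider a model of the private part of $\mathcal K_v$, and let $S$ be the set of types it realizes. The elements denoted by individuals, together with the edges given by the positive public role assertions, form a finite graph. The *plan* of the model is the set of *demands* $(S,G,\tau)$ where either $G$ is a component of this graph and $\tau$ gives the types of its vertices, or $G$ is an isolated vertex and $\tau$ gives it a type from $S$. Up to isomorphism there are finitely many plans, and they can be computed by satisfiability tests.

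An *$S$-labeling* of a graph is an expansion to a model of the public part of $\mathcal K_v$ that uses only types in $S$. A graph *meets* $(S,G,\tau)$ if one of its components has an $S$-labeling into which $G$ embeds with the types $\tau$. A hidden TBox $\mathcal T$ *fulfills* a plan if each demand of the plan is met by some $\mathcal T$-graph.

**Lemma 3.** *Every compatible TBox fulfills a plan. Conversely, let $\mathcal T$ fulfill a plan with type set $S$. If $\mathcal T$ is flat, or if every $\mathcal T$-graph that is a tree has an $S$-labeling, then $\mathcal T$ is compatible.*

*Proof.* A model of $\mathcal K_v\cup\mathcal T$ meets all demands of its own plan. For the converse, choose for each demand a $\mathcal T$-graph $I$ that meets it, and form the disjoint union of the graphs $I[G]$. Label this union with types of $\mathcal K_v$ and of $\mathcal T^\flat$. It realizes exactly the $\mathcal K_v$-types in $S$ and satisfies all public role assertions, including the negated ones. Glue it with the model that defines the plan, matching the individuals. This suffices if $\mathcal T$ is flat.

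In the other case, first add an $S$-labeled tree for each satisfiable type of $\mathcal T$. The union can then also be glued with a model of $\mathcal T$ that realizes all these types. □

Let $\mathcal N$ be a set of demands. It is *blocking* if it intersects every plan. A TBox *avoids* $\mathcal N$ if none of its graphs meets a demand in $\mathcal N$. Thus a TBox fulfills no plan iff it avoids a blocking set. A graph is *$\mathcal N$-evasive* if it is a graph of some hidden TBox that avoids $\mathcal N$. By Lemma 2, evasive graphs are closed under covers and finite disjoint unions.

## 4. Limitations of Import-by-Query Reasoning

In this section, we identify two reasons why an algorithm may fail to exist, and we show that both can be detected. We first replace the quantification over TBoxes in the definition of evasive graphs by a tree automaton.

### 4.1 Recognizing Evasive Graphs

Fix $\mathcal N$. A *color* consists of a demand $(S,G,\tau)\in\mathcal N$, a type in $S$, and an optional *mark*, which is a vertex of $G$. A coloring is *valid at* a vertex if the following conditions hold:

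- its neighbors have the same demand as the vertex;
- its type agrees with its public atomic concepts, and the public axioms of $\mathcal K_v$ hold at it; and
- if it is marked $b$, then it has type $\tau(b)$ and, for each arc $(b,R,b')$ of $G$, an $R$-neighbor marked $b'$.

The *target* of a demand is obtained from $G$ by coloring each vertex $b$ with the demand, the type $\tau(b)$, and the mark $b$, and then deleting vertices of degree one, one at a time. A target is an isolated vertex or has minimum degree at least two. The deleted vertices can be recovered from the marks. Hence, a connected graph meets a demand in $\mathcal N$ iff it has a valid coloring that contains a target. Let $\ell\geq2$ bound the number of vertices in a target.

A *local coloring* at a vertex assigns colors to the vertex and to the far end of each arc leaving it, and is valid at the vertex. The *pair* of an arc consists of the colors of its start and its end.

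A *state* consists of an arc label, four sets $\mathsf D,\mathsf D',\mathsf U,\mathsf U'$ of pairs of colors, and a flag saying whether it is a *checkpoint*. Checkpoints must satisfy $\mathsf D'=\mathsf D$ and $\mathsf U'=\mathsf U$. Let $Q$ be the set of states. Intuitively, $\mathsf D$ and $\mathsf U$ contain pairs that are refuted below and above an arc. The primed sets ensure that the refutations are finite, as in the breakpoint construction of Miyano and Hayashi (1984).

A state on an arc $e$ and states on its children $f$ form a *transition* if the labels are correct and every local coloring at the end of $e$, with pairs $\gamma_e$ and $\gamma_f$, satisfies the following conditions.

- **(T1)** If $\gamma_e\in\mathsf D_e$, then $\gamma_f\in\mathsf D_f$ for some $f$.
- **(T2)** If $\gamma_e\in\mathsf D'_e$, then $\gamma_f\in\mathsf D'_f$ for some $f$ that is not a checkpoint.

Whenever $\gamma_f\notin\mathsf D_f$ for all $f$, we also require the following.

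- **(T3)** If the end of $e$ has the color of an edgeless target, or $\gamma_f\in\mathsf U_f$ for some $f$, then $\gamma_e\in\mathsf U_e$.
- **(T4)** If $\gamma_f\in\mathsf U'_f$ for some $f$, then $\gamma_e\in\mathsf U'_e$ and $e$ is not a checkpoint.

A *run* assigns states to the arcs of one or more trees so that each arc and its children form a transition. It is *fair* if every infinite branch has infinitely many checkpoints.

A *core* is a finite connected graph with *stubs*, that is, dangling arcs that carry states. A run on a forest over $G$ makes $G$ a core, with the side arcs as stubs. A core is *good* if no cover of it, with the stubs lifted, has a coloring of its vertices and stub ends that

- is valid at all vertices and gives no stub a pair in its set $\mathsf D$, and
- contains a target or gives some stub a pair in its set $\mathsf U$.

Validity counts neighbors only up to a fixed number. Consequently, transitions and goodness depend on the number of children or stubs in each state only up to a computable threshold. Goodness is decidable: the colorings in the first item are described by an $\mathcal{ALCIQ}$ TBox, and each alternative in the second item by an ABox.

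The *size* of a probe is its number of vertices plus the largest quantifier depth of its concepts. Whether a probe of size $m$ embeds at a vertex depends only on the ball of radius $m$ around that vertex. The next lemma is proved in Appendix A.

**Lemma 4.**

1. *For each $\mathcal N$-evasive graph there are $N\geq1$ and states $\mathsf{st}(e,i)$, for all arcs $e$ and* phases *$0\leq i<N$, with the following properties. The state $\mathsf{st}(e,i)$ is a checkpoint iff $i=0$. It forms a transition with the states $\mathsf{st}(f,(i+1)\bmod N)$ of the children $f$ of $e$. Every finite connected subgraph, with the states $\mathsf{st}(e,0)$ on its side arcs, is a good core.*
2. *Let $H$ be a forest with a fair run and a good core, and let $H$ be regular together with the run. For each $m$ there is a flat TBox that avoids $\mathcal N$, has $H$ as a graph, and accepts a probe of size at most $m$ only if the probe embeds into a cover of $H$.*

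**Corollary 1.** *Given $\mathcal N$, $G$, and an MSO property, it is decidable whether some $\mathcal N$-evasive forest over $G$ has the property. If so, a regular one does.*

*Proof.* Apply Fact 1 to forests that have the property and are labeled by a fair run with a good core. Lemma 4 gives the two directions. □

### 4.2 Silent Conflicts

A *silent conflict* is an incompatible hidden TBox that fulfills a plan. Such a TBox uses private roles to force the existence of elements that $\mathcal K_v$ cannot accommodate. This is the phenomenon behind Theorems 5 and 6 of Cuenca Grau and Motik (2012).

**Theorem 2.** *If a silent conflict exists, then $\langle\Gamma,\mathcal K_v\rangle$ is not importable for any oracle type. The existence of a silent conflict is decidable.*

*Proof.* If $\mathcal T$ is a silent conflict, then $\mathcal T^\flat$ has the same oracles and is compatible by Lemma 3. This proves the first claim. For the second, we show that a silent conflict exists iff some $\mathcal N$ satisfies the following conditions, which are decidable by Corollary 1.

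- (a) There is a plan each of whose demands is met by an $\mathcal N$-evasive graph.
- (b) For each plan disjoint from $\mathcal N$, with type set $S$, some $\mathcal N$-evasive tree has no $S$-labeling.

Given a silent conflict, let $\mathcal N$ contain the demands that none of its graphs meets. Then (a) is immediate and (b) follows from Lemma 3.

Conversely, choose the trees in (b) regular. By König's lemma, each has a finite top portion that already excludes an $S$-labeling. Let the concept $C_S$ describe this portion exactly, so that no graph in which $C_S$ is nonempty has an $S$-labeling. By Lemma 2(2), a single TBox avoids $\mathcal N$ and has all witnesses for (a) and (b) among its graphs. Add to it the axioms $\top\sqsubseteq\exists L.C_S$ for a fresh role $L$. This does not change its graphs, so the result $\mathcal T$ fulfills a plan. A model of $\mathcal K_v\cup\mathcal T$ would have a plan disjoint from $\mathcal N$, and hence both an $S$-labeling and an instance of $C_S$. Thus $\mathcal T$ is incompatible. □

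### 4.3 Obstructions

To defeat an algorithm, an adversary can present a compatible TBox and then change its graphs beyond the depth examined, so that they become evasive. There are two difficulties. The changes must look locally like the original graphs, since the algorithm also sees negative answers. Moreover, long paths in the original graphs give rise to accepted cycles, and these must have evasive completions too.

We describe the adversary's options at an arc by a set $\Phi\subseteq Q$. Consider a tree whose arcs, apart from the top one, carry such sets. The passage from an arc $e$ to a child $f$ determines a *letter*. It records the label of $e$, the role of $f$, and, for each $\Phi$, how many other children of $e$ carry $\Phi$. Counts are truncated at $|Q|$ times the threshold from Section 4.1. Each path thus has a word.

A word whose roles fit together cyclically describes a cycle whose stubs carry sets. Such a word is *viable* if it is longer than $\ell$ and the cycle becomes a good core for some choice of states from these sets.

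**Lemma 5.** *The viable words form an effectively regular language.*

*Proof.* First let the stubs carry single states. A cover of a cycle longer than $\ell$ contains no target with edges. The cycle of a word $u$ therefore fails to be good iff the two-way infinite path $\cdots uuu\cdots$ has an offending coloring. This depends only on two relations between pairs of colors. The first holds if $u$ has a valid coloring with these pairs at its ends and no stub pair in $\mathsf D$. The second additionally requires a target or a stub pair in $\mathsf U$. The two relations compose under concatenation, so the good cycles form a regular language. The viable words are its image under a letter-to-letter relation. □

Fix a morphism $\eta$ into a finite semigroup that recognizes viability. An element of this semigroup is *bad* if it is idempotent and is not the image of a viable word.

**Definition 2.** *A* kind *is a pair $k=(\Phi_k,p_k)$ with $p_k\in\Phi_k\subseteq Q$. For $p\in Q$, a* $p$-annotation *of a tree assigns a kind to each arc other than the top arc, subject to the following conditions.*

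- **(A1)** *The second components, with $p$ on the top arc, form a run.*
- **(A2)** *For each arc of kind $k$ and each $p'\in\Phi_k$, the children can be given states from their own sets that form a transition with $p'$.*
- **(A3)** *No infinite branch has a word $w_0w_1w_2\cdots$ such that $\eta(w_1)=\eta(w_2)=\cdots$ is bad.*

**Definition 3.** *An* obstruction *consists of a blocking set $\mathcal N$, a plan, and a linearly ordered set $\mathcal Z$ of kinds that satisfy the following conditions. All annotations use only kinds in $\mathcal Z$.*

- **(O1)** *For each $k\in\mathcal Z$, some tree $X_k$ has a $p$-annotation for every $p\in\Phi_k$. In the $p_k$-annotation, each arc $e$ other than the top arc has a kind smaller than $k$, unless a checkpoint occurs on the path from the top arc (exclusive) to $e$ (inclusive).*
- **(O2)** *For each demand $(S,G,\tau)$ of the plan, some forest over $G$ has an $S$-labeling that extends $\tau$, and its side arcs $f$ have states $p_f$ such that the core is good and each $t_f$ has a $p_f$-annotation.*

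The runs in (A1) need not be fair, so the forests in (O2) need not be evasive. The adversary makes them evasive by repeatedly replacing distant subtrees of kind $k$ with $X_k$, and the order on $\mathcal Z$ makes the resulting run fair. The set $\Phi_k$ records that the same tree $X_k$ can be continued in several ways. Conditions (A2) and (A3) use this freedom to deal with each cycle separately.

**Theorem 3.** *If an obstruction exists, then $\langle\Gamma,\mathcal K_v\rangle$ is not importable for ABox oracles. The existence of an obstruction is decidable.*

The first claim is proved in Appendix B. For the second, there are finitely many choices of $\mathcal N$, the plan, and the ordered set $\mathcal Z$. For each choice, (O1) and (O2) assert the satisfiability of finitely many computable MSO sentences, so Fact 1 applies.

## 5. Import-by-Query Algorithms

We next show that nothing else prevents the existence of an algorithm based on ABox oracles. We then adapt the argument to concept oracles. Together with Theorems 2 and 3, this proves Theorem 1.

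### 5.1 ABox Oracles

A hidden TBox is *$\mathcal N$-approximable* if, for each accepted probe and each finite set of rejected concepts, the probe embeds into an $\mathcal N$-evasive graph in which these concepts are empty. The following theorem extracts a finite description from an arbitrary sequence of approximations. Its proof is given in Appendix C.

**Theorem 4.** *If some hidden TBox fulfills a plan and is $\mathcal N$-approximable for a blocking set $\mathcal N$, then an obstruction exists.*

**Theorem 5.** *The pair $\langle\Gamma,\mathcal K_v\rangle$ is importable for ABox oracles iff there is neither a silent conflict nor an obstruction.*

*Proof.* Necessity follows from Theorems 2 and 3. For sufficiency, enumerate all probes. In stage $n$, the algorithm poses the first $n$ probes and applies two tests.

1. It answers "unsatisfiable" if $n$ steps of a complete first-order proof search refute $\mathcal K_v$ together with the sentences stating that the rejected probes do not embed. The searches of successive stages are dovetailed.
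2. It answers "satisfiable" if, for each blocking $\mathcal N$, some probe accepted so far embeds into no $\mathcal N$-evasive graph in which the concepts rejected so far are empty.

In the second test it suffices to consider forests over the probe, so the test is effective by Corollary 1.

The first test is clearly sound. If the hidden TBox $\mathcal T$ is incompatible, then it fulfills no plan, because there is no silent conflict. It therefore avoids a blocking set, and its own graphs show that the second test never succeeds.

Suppose that the algorithm does not terminate. Since the first test always fails, compactness gives a countable model of $\mathcal K_v$ into which no rejected probe embeds. Let $H$ be an ultrapower of it. For each demand $(S,G,\tau)$ in the plan of $H$, the graph $H[G]$ meets the demand and is a $\mathcal T$-graph by Lemma 2(4). Thus $\mathcal T$ fulfills a plan. The second test also always fails, so one blocking set $\mathcal N$ makes it fail in infinitely many stages. Hence $\mathcal T$ is $\mathcal N$-approximable, and Theorem 4 yields an obstruction, which is a contradiction. □

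### 5.2 Concept Oracles

A plan is *tree-shaped* if the graphs of all its demands are trees. A hidden TBox *needs cycles* if it fulfills a plan but no tree-shaped one. A *weak obstruction* is defined like an obstruction, except that (A3) is dropped, the plan is tree-shaped, and $\mathcal N$ need only intersect the tree-shaped plans.

**Theorem 6.** *The pair $\langle\Gamma,\mathcal K_v\rangle$ is importable for concept oracles iff there is no silent conflict, no TBox that needs cycles, and no weak obstruction. These conditions are decidable.*

*Proof.* Some TBox needs cycles iff condition (a) in the proof of Theorem 2 holds for an $\mathcal N$ that intersects all tree-shaped plans. This is decidable, and weak obstructions are detected as before.

Let $\mathcal T$ need cycles, so that $\mathcal T^\flat$ is compatible. Extend $\mathcal T^\flat$ with a private counter modulo a large $m$. Require each edge to join consecutive counter values and each vertex to have at most one arc to a vertex with the preceding value. Every tree admits such a counter, so the concept oracle is unchanged. All cycles now have length divisible by $m$, so no demand with a cycle is met and the extension is incompatible. Hence no algorithm exists.

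Now assume that there is no silent conflict and no TBox that needs cycles. A TBox is then compatible iff it fulfills a tree-shaped plan. The proofs of Theorems 3–5 apply with concepts in place of probes and tree-shaped plans in place of plans, after three changes.

- In Appendix B, (A3) is used only in the last case of Lemma 10. That case disappears, since a concept satisfied in a graph $H$ is also satisfied in a tree $H[d]$.
- In Appendix C, Lemma 11 is not needed. The graphs $I_n$ are disjoint unions of trees, so $I$ has no cycles. For (O2), apply Lemma 1(2) to one vertex $d$ of the tree $G$. Then $H[d]$, which contains a copy of $G$, is isomorphic to a component of $I$.
- In Theorem 5, suppose that the first test always fails. Then each finite set of inclusions $C\sqsubseteq\bot$ for rejected $C$ is compatible and so fulfills a tree-shaped plan. One plan works for all these sets. By compactness, each of its demands is met by a rich graph $H$ in which all rejected concepts are empty. For $d$ a vertex of the demand, $H[d]$ still meets it and is a $\mathcal T$-graph by Lemma 2(4). □

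## 6. Lower Bounds on the Complexity of Importability

The results of this section hold for all three oracle types. For the first, we use the *conservative extension* problem: given $\mathcal{ALCIQ}$ TBoxes $\mathcal T_1\subseteq\mathcal T_2$ and $\Sigma\subseteq\mathsf{sig}(\mathcal T_1)$, is every $\Sigma$-concept that is satisfiable w.r.t. $\mathcal T_1$ also satisfiable w.r.t. $\mathcal T_2$? This problem is 2ExpTime-hard (Lutz, Walther, & Wolter, 2007).

**Theorem 7.** *Importability for $\mathcal{ALCIQ}$ is 2ExpTime-hard.*

*Proof.* Normalize $\mathcal T_2$ and rename its symbols outside $\Sigma$ to fresh ones. Let $\mathcal P$ be its public part w.r.t. $\Sigma$, and let $\mathcal T_2'$ be a copy of $\mathcal T_2$ in which every symbol $X$ is renamed to a fresh $X'$. Write $[\mathcal T]$ for the conjunction of all $\neg C\sqcup D$ with $C\sqsubseteq D\in\mathcal T$. Let $\Gamma=\mathsf{sig}(\mathcal T_1)\cup\{B\}$ for a fresh $B$. Let the concept $F$ say that an element is in $B$ and either violates $[\mathcal T_1]$ or has a public neighbor outside $B$. For fresh $L$ and $V$, let $\mathcal K_v$ consist of
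$$B\sqsubseteq\exists L.F\ \sqcup\ \Big([\mathcal P]\sqcap\exists L.V\sqcap\textstyle\bigsqcap_A\big((A\sqcap\forall L.A')\sqcup(\neg A\sqcap\forall L.\neg A')\big)\Big),$$
$$V\sqsubseteq[\mathcal T_2']\sqcap\textstyle\bigsqcap_R\forall R'.V,$$
where $A$ ranges over the atomic concepts of $\mathcal T_2$ and $R$ over its roles and their inverses. If $F$ is empty, these axioms force the elements of $B$ to satisfy $\mathcal P$ with types satisfiable w.r.t. $\mathcal T_2$. They then form a $\mathcal T_2$-graph over $\Sigma$.

Suppose that a $\Sigma$-concept $C$ is satisfiable w.r.t. $\mathcal T_1$ but not w.r.t. $\mathcal T_2$. The TBox $\{F\sqsubseteq\bot\}$ is compatible, as $B$ and $V$ can be empty. Adding $\top\sqsubseteq\exists L_0.(B\sqcap C)$ for a fresh $L_0$ leaves its graphs unchanged and makes it incompatible. Hence no algorithm exists.

Suppose that there is no such $C$. We show that every satisfiable hidden TBox $\mathcal T$ is compatible, so that one query suffices. Let $I$ be a rich model of $\mathcal T$. If $F$ is nonempty in $I$ or $B$ is empty, then $I$ expands to a model of $\mathcal K_v$ with $V$ empty. Otherwise, the elements of $B$ form a model of $\mathcal T_1$. By gluing, $\mathcal T$ has an infinite model whose $\Gamma$-reduct is a disjoint union of copies of the trees $I[d]$. By Lemma 2(4), applied with the signature $\Sigma$, each $\Sigma$-component of this model inside $B$ is a $\mathcal T_2$-graph. Label these components accordingly. Place a countable model of $\mathcal T_2'$ that realizes all satisfiable types on a subset $V$ of the domain, and let $L$ point to elements of matching type. □

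**Theorem 8.** *If hidden TBoxes range over a logic between $\mathcal{ALCO}$ and $\mathcal{ALCHOIQ}$, then importability is undecidable, even if $\mathcal K_v$ is an $\mathcal{ALC}$ TBox and $\Gamma$ contains no nominals.*

*Proof.* The domino systems that do not tile $\mathbb N^2$ are recursively inseparable from those that tile a finite torus (Gurevich & Koryakov, 1972). We adapt the grid encoding used for semantic modularity (Lutz et al., 2007; Cuenca Grau, Horrocks, Kazakov, & Sattler, 2008).

Let $\Gamma$ contain the tiles, a concept $B$, and roles $R_1,R_2$. Let $\mathcal K_v=\{B\sqsubseteq\exists L.(B\sqcap F)\}$. Here $F$ says that an element does not carry exactly one tile, or lacks an $R_i$-successor, or has an $R_i$-successor that is outside $B$ or has a mismatching tile, or satisfies $\exists R_1.\exists R_2.X\sqcap\exists R_2.\exists R_1.\neg X$. The symbols $L$ and $X$ are private.

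Suppose that a graph does not expand to a model of $\mathcal K_v$. Then $B$ is nonempty, closed under successors, and correctly tiled, all its elements have both successors, and all its squares commute. This yields a tiling of $\mathbb N^2$. So, if there is no tiling, every satisfiable hidden TBox is compatible and one query suffices.

Now let $I$ be a tiled torus with all vertices in $B$. Take private nominals $O_*$ and $O_d$ for the vertices $d$ of $I$. Let $\mathcal T$ state that these nominals cover the domain and that $O_*$ has no public atomic concepts and no successors. Let it also state that an instance of $O_d\sqcap\neg O_*$ is in no other nominal, has the atomic concepts of $d$, and satisfies $\exists R_i.\top\sqcap\forall R_i.(O_{d_i}\sqcap\neg O_*)$, where $d_i$ is the $R_i$-successor of $d$.

The $\Gamma$-reducts of the models of $\mathcal T$ are a blank point and the disjoint union of $I$ with that point. Adding $O_d\sqcap O_*\sqsubseteq\bot$ for one $d$ removes the former. The oracles do not change, but only the first TBox is compatible. Importability thus separates the two sets of domino systems. □

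## 7. Related Work

The closest work is that of Cuenca Grau et al. (2009) and Cuenca Grau and Motik (2012). We take from it the framework and the method of refuting an algorithm by two TBoxes that answer its queries alike. They also give concrete hypertableau algorithms with complexity bounds. The algorithm in Theorem 5 serves only to establish existence, and we claim no bound on its running time.

Conservative extensions are decidable for $\mathcal{ALCIQ}$ (Lutz et al., 2007), and so is the existence of uniform interpolants for $\mathcal{ALC}$ TBoxes (Lutz & Wolter, 2011). The latter result also compares observations of bounded and unbounded depth by means of tree automata. Both problems concern given TBoxes and tree-shaped observations, whereas importability quantifies over all hidden TBoxes and admits cyclic queries. Lemma 1 is a version of the familiar correspondence between saturation and counting bisimulations (see Lutz, Piro, & Wolter, 2011). The second test of our algorithm is related to fitting an ontology to finitely many ABox examples (Funk, Grosser, & Lutz, 2025).

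Import-by-query reasoning also resembles the combination of decision procedures. Przybocki, Toledo, and Zohar (2025) characterize the decidable theories that can be combined with every decidable theory over a disjoint signature. In our setting, the two theories share unary and binary predicates.

## 8. Conclusion

For ontologies in $\mathcal{ALCIQ}$, one can determine from the visible ontology and the public signature alone whether import-by-query reasoning is possible. The exact condition is decidable, although the sufficient condition based on HT-safety is not. Once hidden nominals are allowed, no decidable exact condition exists.

Two questions remain open. We have not matched the 2ExpTime lower bound with an upper bound. We have also not treated role inclusions, which let a TBox force several public roles to hold between the same two elements.

## Appendix A. Proof of Lemma 4

### A.1 From TBoxes to Runs

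Let $I$ be a graph of a flat TBox $\mathcal T$ that avoids $\mathcal N$. For an arc $e$ of any graph, let $Z_0(e)=\emptyset$. Let $Z_{j+1}(e)$ contain $\gamma$ iff every local coloring at the end of $e$ with $\gamma_e=\gamma$ has $\gamma_f\in Z_j(f)$ for some child $f$. These sets grow with $j$ and depend only on $t_e$. A pair outside $Z_j(e)$ extends to a coloring of $t_e$ that is valid on the first $j$ levels.

By compactness, there is $N\geq1$ such that no $\mathcal T$-graph has a coloring that contains a target and is valid within distance $N$ of it. Unraveling around the target gives the following property.

$(*)$ If a target is embedded in a $\mathcal T$-graph and its side arcs are colored so that the coloring is valid at its vertices, then $\gamma_f\in Z_N(f)$ for some side arc $f$.

Let $\bar Z_j(e)$ consist of the reversed pairs of $Z_j(\bar e)$. Define $\mathsf{st}(e,i)$ by
$$\mathsf D=Z_N(e),\quad \mathsf D'=Z_{N-i}(e),\quad \mathsf U=\bar Z_N(e),\quad \mathsf U'=\begin{cases}\bar Z_i(e)&\text{if }i>0,\\ \bar Z_N(e)&\text{if }i=0.\end{cases}$$

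Conditions (T1) and (T2) follow from the definition of $Z_j$. In (T2), the set $Z_{N-i-1}(f)$ is nonempty, so $i+1<N$ and $f$ is not a checkpoint. Now assume that no child has its pair in $\mathsf D$. The children of $\bar f$ are $\bar e$ and the siblings of $f$. Hence $\gamma_f\in\bar Z_{j+1}(f)$ implies $\gamma_e\in\bar Z_j(e)$ for $j<N$. Taking $j=N-1$ and using $(*)$ gives (T3). Taking $j=i$ gives (T4), since $\bar Z_0(e)$ is empty.

Finally, let $G$ be a finite connected subgraph. A cover of its core extends to a cover of $I[G]$, which is a $\mathcal T$-graph. Take a valid coloring of the cover of the core in which no stub has its pair in $Z_N$. By induction on $j\leq N$, no arc leaving one of its vertices has its pair in $Z_j$. It follows that no reversed stub has its pair in $Z_N$ and, by $(*)$, that no target occurs. Thus the core is good. □

### A.2 From Runs to TBoxes

A *grammar* has finitely many *symbols*. Each symbol has an arc label and a finite list of *slots*, which are nonempty sets of symbols. In a *derivation tree*, each arc carries a symbol with its label and has one child per slot, carrying a symbol from that slot. A grammar also has finitely many *bases*, which are finite connected graphs with finitely many stubs that carry symbols.

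A *rooted* graph is a connected cover of a base with a derivation tree attached at each stub. A *rootless* graph is a connected graph whose edges are directed and carry symbols, such that each vertex is the end of exactly one directed edge and the children obey the slots. It is a tree with an infinite ascending chain, or it has exactly one cycle, which is directed.

**Lemma 6.** *For each grammar and each $c\geq3$, there is a flat TBox whose connected graphs are the rooted graphs, the rootless trees, and the rootless graphs whose cycle has length divisible by $c$.*

*Proof.* Use private concepts to label each vertex either with a base vertex, or with the symbol of its incoming arc and the slot or stub that this arc fills. Add a counter modulo $c$ that is zero at base vertices and increases from parent to child. The labels then distinguish the parent of a vertex from its children and the children from each other. Number restrictions can thus state that each vertex has exactly the prescribed arcs. □

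To prove Lemma 4(2), take the isomorphism types of the run-labeled subtrees of $H$ as symbols, with singleton slots and the core as the only base. Apply Lemma 6 with $c>\max(\ell,2m+2)$. The rooted graphs are covers of $H$. A ball of radius $m$ in a rootless graph contains no cycle, so it is isomorphic to a ball in a derivation tree, which is a subtree of $H$. This proves the claim about probes.

It remains to show that the TBox avoids $\mathcal N$. By fairness, every cycle of symbols contains a checkpoint, and hence so does every infinite ascending or descending chain of arcs. Consider a valid coloring of a connected graph of the TBox.

No arc has its pair in $\mathsf D$. Otherwise, (T1) leads down to a checkpoint whose pair is in $\mathsf D=\mathsf D'$, and (T2) then gives an infinite descending chain without checkpoints.

No arc has its pair in $\mathsf U$. Otherwise, (T3) shows that all its ancestors do. In a rooted graph this contradicts goodness. In a rootless graph we reach a checkpoint, and (T4) then gives an infinite ascending chain without checkpoints.

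By (T3) and goodness, no edgeless target occurs. A target with edges has minimum degree at least two. It would lie in the cover of the core, which goodness excludes, or be the cycle of a rootless graph, which is too long. □

## Appendix B. Proof of Theorem 3

Fix an obstruction. We construct a compatible TBox $\mathcal T$ such that, for each finite set of probes, some incompatible TBox gives the same answers. This suffices. By König's lemma, an algorithm poses finitely many queries in all its runs with $\mathcal T$. By Lemma 2(3), it would have the same runs with an incompatible TBox.

### B.1 The Compatible TBox

The following lemma is a weak form of a theorem of Le Saec, Pin, and Weil (1991). We include a direct proof.

**Lemma 7.** *There is a deterministic finite automaton over the letters in which every closed path through reachable states has a rotation whose word has an idempotent image under $\eta$.*

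*Proof.* The states are stacks of semigroup elements, and the initial stack is empty. On a letter $a$, push $\eta(a)$. Then, as long as some top segment splits into two parts with the same idempotent product $x$, replace the shortest such segment by $x$. No segment of a reachable stack splits in this way, so Ramsey's theorem bounds the height.

A closed path contains a replacement. Choose one that writes to the lowest position; it is the last replacement of its step. Rotate the path so that it ends with this step, and let $w$ be its word. The rotated path starts and ends with a stack $\sigma x$ and never touches $\sigma$. Its last replacement collapses everything above $\sigma$, so $x\,\eta(w)=x$. The second part of the collapsed segment stems from a suffix of $w$, so $\eta(w)\,x=\eta(w)$. Hence $\eta(w)^2=\eta(w)\,x\,\eta(w)=\eta(w)$. □

By Fact 1, we may assume that the trees and forests of the obstruction are regular together with their annotations. An *index* $g$ is a kind in $\mathcal Z$ or a side arc $f$ of a forest from (O2). In the latter case, let $X_f=t_f$ and $\Phi_f=\{p_f\}$. A *task* is a pair $(g,p)$ with $p\in\Phi_g$.

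Give the top arc of $X_g$ the symbol $g$. The symbol of any other arc consists of $g$, the isomorphism type of its subtree with all annotations, and, for each annotation, the state that the automaton of Lemma 7 reaches on the path to the arc. There are finitely many symbols, and each determines the multiset of symbols of the children.

A symbol is *deep* if it occurs at arbitrarily large depth. The children of deep symbols are deep, and each deep symbol has a deep parent. There is $d_0$ such that all symbols at depth at least $d_0$ are deep. A task $(g,p)$ *calls* $(k,p_k)$ if a deep symbol of $X_g$ has kind $k$ in the $p$-annotation.

Let $\Lambda$ be a set of tasks that contains all $(f,p_f)$ and is closed under calls. We define a grammar as follows.

- The *rigid* symbols are those of the trees $X_g$ with $g$ occurring in $\Lambda$. They have singleton slots and generate $X_g$.
- The *soft* symbols are the pairs $(s,p)$, where $(g,p)\in\Lambda$ and $s$ is a deep symbol of $X_g$. For each child $s'$ of $s$, of kind $k$ in the $p$-annotation, $(s,p)$ has the slot $\{(s',p),\,k\}$.
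- The bases are the graphs $G$ from (O2), with the symbol $f$ on the side arc $f$.

A derivation from a soft symbol thus follows $X_g$ and may switch to $X_k$ at any arc of kind $k$. Let $\mathcal T_\Lambda$ be the TBox given by Lemma 6 for $c=3$.

We must choose $\Lambda$ so that every task in it can actually be used. A *seed* is a finite forest with states on its tree arcs and a good core, in which some leaf arcs are *exits*. Each exit carries a task $(g,p)$, where $p$ is its state. Each other tree arc forms a transition with its children. For a seed $Y$, let $Y^X$ be obtained by replacing each exit $(g,p)$ with $X_g$. The seed is *$\Lambda$-admissible* if $Y^X$ is a $\mathcal T_\Lambda$-graph.

Let $\Lambda_0$ be the closure of the tasks $(f,p_f)$ under calls. Let $\Lambda_{i+1}$ be the closure under calls of the tasks at exits of $\Lambda_i$-admissible seeds. The cores from (O2), with their side arcs as exits, are $\Lambda_0$-admissible. Hence the sequence increases and reaches a fixpoint $\Lambda$. From now on, *admissible* refers to this $\Lambda$, and $\mathcal T=\mathcal T_\Lambda$. By (O2) and Lemma 3, $\mathcal T$ is compatible.

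### B.2 The Approximations

Fix $m\geq1$ and let $n=d_0+2m+2$. To *expand* an exit $(g,p)$, choose pairwise incomparable *cut arcs* of $X_g$, all of depth at least $n$, that meet every infinite branch. Replace the exit with the finite *block* obtained from $X_g$ by deleting everything below the cut arcs, with the states of the $p$-annotation. Each cut arc of kind $k$ becomes an exit $(k,p_k)$.

An *approximant* is obtained from an admissible seed by finitely many arbitrary expansions, after which all exits are expanded forever with cuts at depth exactly $n$. All tasks involved are in $\Lambda$.

**Lemma 8.** *An approximant is regular together with its run, the run is fair, and the core is good.*

*Proof.* Only fairness needs an argument. An infinite branch passes through infinitely many blocks. If it had finitely many checkpoints, then by (O1) the kinds of its successive cut arcs would eventually decrease forever. □

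**Lemma 9.** *If a probe of size at most $m$ embeds into a cover of an approximant, then $\mathcal T$ accepts it.*

*Proof.* Since deep symbols have deep parents, each derivation tree from a soft symbol is a subtree of a rootless $\mathcal T$-graph. Moreover, $X_g$ is a subtree of a $\mathcal T$-graph for each $(g,p)\in\Lambda$. Indeed, either the task occurs at an exit of an admissible seed, or it is called and $g$ occurs in a slot of a soft symbol.

Consider a ball of radius $m$ in the cover. If it meets the lift of the initial seed $Y$, then it reaches no cut arc and is isomorphic to a ball in a cover of $Y^X$. Otherwise, it has a highest vertex. This is the end of an arc $e$ that belongs to a block for some task $(g,p)$ and is not a cut arc of that block.

If the ball contains no cut arc of this block, it is a ball in $X_g$. If it does, then $e$ has depth at least $n-2m$ in the block, so its symbol $s$ is deep, and the ball reaches no cut arc of the subsequent blocks. It is then a ball in a derivation tree from $(s,p)$ that switches at the cut arcs. In all cases, the ball occurs in a $\mathcal T$-graph. □

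**Lemma 10.** *If $\mathcal T$ accepts a probe of size at most $m$, then the probe embeds into a cover of an approximant.*

*Proof.* Take a ball of radius $m$ that witnesses the embedding in a connected $\mathcal T$-graph $H$. If $H$ is rooted, it covers $Y^X$ for a seed $Y$ from (O2). It then suffices to expand the exits of $Y$ with cuts below the ball.

Let $H$ be rootless. Going upward, we either remain among the rigid symbols of one $X_g$ or eventually remain among the soft symbols of one task $(g,p)$. In the former case, all arcs of $H$ carry deep symbols $s$ of $X_g$, and we replace each $s$ with $(s,p)$ for a fixed $(g,p)\in\Lambda$. So $H$ consists of a soft part for one task $(g,p)$, closed under parents, to which trees $X_k$ are attached.

Suppose that $H$ is a tree. The ball lies in a derivation tree from some $(s,p)$. The task $(g,p)$ is reachable by calls from an exit of an admissible seed. Each call can be realized by an expansion, since deep symbols occur at depth at least $n$. We thus obtain an exit $(g,p)$. To expand it, choose an occurrence of $s$ at depth at least $n$. Below this occurrence and down to the depth of the ball, cut where the derivation switches to some $X_k$. Place all other cuts deeper. Expanding the new exits with cuts below the ball reproduces the ball.

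Finally, suppose that $H$ has a cycle. The cycle lies in the soft part. Its word in the $p$-annotation labels a closed path of the automaton from Lemma 7, so some rotation $w$ has an idempotent image. The tree $X_g$ has a branch with a word of the form $w_0www\cdots$. By (A3), $w$ is viable.

Choose states for the side arcs from their sets so that the cycle is a good core. Using (A2), propagate this choice through the soft arcs down to a level below the ball. Stop at the arcs on this level and at the arcs where $H$ switches to some $X_k$. Each arc at which we stop has a kind $k$ and a state $p'\in\Phi_k$; make it an exit $(k,p')$. For the resulting seed $Y$, the graph $Y^X$ is a rootless graph with the same cycle, and it contains the ball. Hence $Y$ is admissible, and we expand its exits with cuts below the ball. □

Now consider a finite set of probes that includes $\top$, and let $m$ bound their size. For each probe in the set that $\mathcal T$ accepts, choose an approximant by Lemma 10, and a TBox for that approximant by Lemmas 8 and 4(2). The sum of these TBoxes accepts those probes, and by Lemma 9 it accepts no other probe in the set. It avoids the blocking set $\mathcal N$, so it is incompatible. This proves Theorem 3. □

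## Appendix C. Proof of Theorem 4

Let $\mathcal T$ fulfill a plan and be $\mathcal N$-approximable. We may assume that $\mathcal T$ is flat.

### C.1 The Limit Structure

For each $n\geq1$, choose a countable $\mathcal N$-evasive graph $I_n$ into which the first $n$ accepted probes embed and in which the first $n$ rejected concepts are empty. By Corollary 1, a finite disjoint union of regular forests will do.

Let $M_n$ be the set of *positions* $(e,i)$ given by Lemma 4(1) for $I_n$. Equip it with the map to arcs, the states, the preorder that compares phases, and the relation that makes $(f,(i+1)\bmod N)$ a child of $(e,i)$ whenever $f$ is a child of $e$. Let $(I,M)$ be a nonprincipal ultraproduct of the structures $(I_n,M_n)$. Łoś's theorem gives the following properties.

- **(P1)** All accepted probes embed into $I$, and all rejected concepts are empty in $I$. By Lemma 2(4), each $I[d]$ is thus a $\mathcal T$-graph.
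- **(P2)** The children of a position correspond bijectively to the children of its arc, and their states form a transition with its state. A child that is not a checkpoint has a larger phase than its parent.
- **(P3)** Each finite connected subgraph of $I$, with the states of phase zero on its side arcs, is a good core.
- **(P4)** Each nonempty subset of $M$ definable in $(I,M)$ has an element of largest phase.

For (P2) and (P3), recall that transitions and goodness involve counting only up to a threshold.

Write $v\sim u$ if the arcs of the positions $v$ and $u$ are $\sim$-equivalent, and define
$$\Phi(v)=\{\mathsf{st}(u)\mid u\in M,\ u\sim v\},\qquad \kappa(v)=(\Phi(v),\mathsf{st}(v)).$$
Let $\mathcal Z$ be the range of $\kappa$. The map $\kappa$ need not be definable in $(I,M)$.

On the unfolding of any position $v$, the kinds $\kappa$ satisfy (A1) for $p=\mathsf{st}(v)$, by (P2). They also satisfy (A2). Indeed, let $p'=\mathsf{st}(u)$ with $u\sim v$. Lemma 1(1) matches the children of $u$ with equivalent children of $v$, and the states of the former lie in the sets of the latter. Condition (A3) holds in the following uniform sense.

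**Lemma 11.** *There is $r$ such that no path in $M$ has a word $w_1\cdots w_r$ where $\eta(w_1)=\cdots=\eta(w_r)$ is bad.*

*Proof.* Lift such a path to a tree $I[d]$, which expands to a model of $\mathcal T$ by (P1). Choose $r$ large in terms of $\ell$, the number of public roles, and the number of types of $\mathcal T$. Then two of the $r+1$ arcs that delimit the factors are more than $\ell$ steps apart and agree on their role and on the types of both endpoints.

Identify these two arcs, keeping the segment between them and its side trees. The result is a $\mathcal T$-graph that is a forest over a cycle $G$. By (P1) and Lemma 1(2), $G$ has a copy in $I$. By Lemma 1(1), the side arcs of this copy can be matched, vertex by vertex, with equivalent side arcs of the original segment. Their states of phase zero lie in the sets $\Phi$ of the original side arcs, and by (P3) they make the cycle a good core. The word of the segment is therefore viable. Its image is the idempotent $\eta(w_1)$, which is thus not bad. □

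Hence $\kappa$ gives an $\mathsf{st}(v)$-annotation of the unfolding of each position $v$. Conditions (A1) and (A2) and the conclusion of Lemma 11 are expressed by first-order sentences about $(I,M,\kappa)$. The same statement therefore holds in every ultrapower of $(I,M,\kappa)$.

### C.2 Condition (O2)

Take a demand $(S,G,\tau)$ of the fulfilled plan. By the Löwenheim–Skolem theorem and an ultrapower construction, $G$ is a subgraph of a rich $\mathcal T$-graph $H$ with an $S$-labeling that extends $\tau$. By (P1) and Lemma 1(2), $H[G]\cong I[G]$ for a copy of $G$ in $I$. So $I[G]$ has the required labeling. Give its side arcs their states of phase zero. The core is good by (P3), and $\kappa$ provides the annotations.

### C.3 Condition (O1)

We list the kinds of $\mathcal Z$ one at a time. Let $W\subsetneq\mathcal Z$ be the set of kinds listed so far. Enumerate the tree formulas, and write $v\sim_j u$ if the arcs of $v$ and $u$ agree on the first $j$ of them.

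Let $E_j$ be the set of positions $v$ for which some $k\in\mathcal Z\setminus W$ satisfies
$$\mathsf{st}(v)=p_k\qquad\text{and}\qquad\Phi_k\subseteq\{\mathsf{st}(u)\mid u\sim_j v\}.$$
This set is definable in $(I,M)$. It contains every $v$ with $\kappa(v)\notin W$, so it is nonempty. By (P4), it has an element $v_j$ of largest phase. By (P2), every proper descendant of $v_j$ that is reached without meeting a checkpoint after $v_j$ has a larger phase. Such a descendant lies outside $E_j$, so its kind is in $W$.

Fix a nonprincipal ultrafilter on the indices $j$. A single $k\in\mathcal Z\setminus W$ witnesses $v_j\in E_j$ for almost all $j$. For these $j$ and each $p\in\Phi_k$, choose $u_{j,p}\sim_j v_j$ with state $p$, taking $u_{j,p_k}=v_j$.

In the ultrapower of $(I,M,\kappa)$, let $u_p$ be the position represented by $(u_{j,p})_j$. The positions $u_p$ are pairwise $\sim$-equivalent. By Lemma 1(1), their unfoldings are isomorphic to a single tree $X_k$. Transporting $\kappa$ from the unfolding of $u_p$ gives a $p$-annotation of $X_k$ for each $p\in\Phi_k$. By Łoś's theorem, every arc below the top arc that is reached without meeting a checkpoint in the $p_k$-annotation has its kind in $W$.

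We list $k$ next. Since $\mathcal Z$ is finite, this process lists all kinds, and the resulting order satisfies (O1). □
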